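\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\dist}{dist}

\title{Stable Reconstruction of Two-Valued Lipschitz Objects from
Logarithmically Many Random Views by Box-Constrained Block Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many tomographic views the projected block iterative method
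(P-BIM) needs when the only prior information is the box constraint
$0\le x\le 1$. The object is the indicator function of a set with Lipschitz
boundary, in any dimension $d\ge2$. For each such object, $p$ independent,
uniformly distributed parallel-beam views have the following property with
probability $1-O(e^{-cp})$: every image in the box with data residual $\delta$
lies within $O(\sqrt\delta+e^{-cp})$ of the object in $L^1$. The constants
depend only on $d$ and on the Lipschitz character of the boundary. Thus
$O(\log(1/\beta))$ views suffice to make both the error floor and the failure
probability at most $\beta$. In the plane, for a fixed stability constant, we
show that no choice of views made independently of the object improves this
order, and that fixed scans with a constant angular increment need at least
order $1/\beta$ views. For these objects and random views we deduce bounds for
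the total error and the noise error of P-BIM which do not grow with the number
of cycles and contain no singular value. In a pixel-center model whose detector
bins are a small fixed fraction of the pixel size $h$, $O(\log(1/h))$ random
views give exact recovery with high probability.
\end{abstract}

\section{Introduction}

A scan with few views in computerized tomography (CT) leads to a linear system
\[
Ax=b
\]
with far fewer equations than unknowns and with a noisy right-hand side.
Algebraic reconstruction methods make up for the missing equations by
projecting the iterates onto a convex set $C$, most often a box. Mirzapour,
Cegielski and Elfving \cite{MCE} analyze the projected block iterative method
(P-BIM) for such systems. In their experiments the box $[0,1]^n$ lowers the
error, most of all in the strongly underdetermined case. Their theory cannot
show this gain. It gives convergence to some solution in $C$, and its noise
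estimate uses only that the projection is nonexpansive. Here we quantify the
gain for homogeneous objects. With random views, the box reduces the number of
views from a power of the resolution to its logarithm, and it keeps the noise
error small however long one iterates.

\subsection{Some background}

Finitely many views never determine an unconstrained image \cite{SSW}, and $p$
equispaced views of a planar image resolve details of size about $1/p$
\cite{Nat}. More can be said about two-valued images. Four suitable views
distinguish planar convex bodies from each other \cite{GM}. A set is determined
among all images with values in $[0,1]$ if some backprojection is positive on
the set and negative outside. This is the principle of additive sets
\cite{FLRS,Kem}. Every polynomial of degree less than $p$ in the plane is a
backprojection from any $p$ distinct views \cite{LS}, so the principle applies
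to sublevel sets of polynomials. For a Lipschitz boundary, approximating the
signed distance by polynomials determines the set only up to an error of order
$1/p$.

Experiments suggest that far fewer views are enough. Gouillart, Krzakala,
M\'ezard and Zdeborov\'a \cite{GKMZ} observe exact recovery by belief
propagation once the number of measurements is comparable to the number of
boundary pixels. Kadu and van Leeuwen \cite{KvL} report almost exact
reconstructions from ten views by a convex method. On the theoretical side,
Petra and Schn\"orr \cite{PS} treat random sparse nonnegative images.

The closest general theorem we know is due to Alberti, Felisi, Santacesaria and
Trapasso \cite{AFST}. They show that weighted $\ell^1$ minimization recovers an
image with $s$ nonzero wavelet coefficients from about $s$ random views, up to
logarithmic factors. For images with edges this is a power of the required
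accuracy. Their theorem allows arbitrary gray values. Ours is restricted to two
values, but needs exponentially fewer views, no penalty term, and no smoothness
beyond the Lipschitz condition.

\subsection{Objects and views}

Let $B$ be the closed unit ball of $\R^d$, $d\ge2$, and let $B(a,t)$ be the
open ball with center $a$ and radius $t$. Put
\[
C=\{x\in L^2(B):\ 0\le x\le1\}.
\]
For a unit vector $\theta$ let $\pi_\theta$ be the orthogonal projection onto
$\theta^\perp$, and let $B_\theta=B\cap\theta^\perp$. The \emph{view} of $x$ in
direction $\theta$ is
\[
R_\theta x(y)=\int x(y+t\theta)\,dt,\qquad y\in B_\theta ,
\]
where $x=0$ outside $B$. We measure data in the weak norm
\[
\|g\|_*=\sup\Big\{\int_{B_\theta} g\psi:\ |\psi|\le1,\ \Lip(\psi)\le1\Big\}
\le\|g\|_{L^1}.
\]
Given directions $\theta_1,\dots,\theta_p$, the mean residual of an error
$u\in L^2(B)$ is
\[
\res(u)=\frac1p\sum_{t=1}^p\|R_{\theta_t}u\|_* .
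\]

Let $\Theta=-\Theta$ be a nonempty open subset of the sphere $S^{d-1}$. It is
the set of available directions.

\begin{definition}\label{def:class}
Let $0<\rho<1$. A nonempty open set $E\subset B(0,1-\rho)$ belongs to
$\mathcal L(\rho,\Theta)$ if for every $a\in\partial E$ there are a unit vector
$v$ and a function $g:v^\perp\to\R$ with $\Lip(g)\le1/\rho$ such that
\[
E\cap B(a,\rho)=\{z\in B(a,\rho):\ z\cdot v>g(\pi_vz)\},
\qquad S^{d-1}\cap B(v,\rho)\subset\Theta .
\]
\end{definition}

By compactness, every nonempty open set with Lipschitz boundary and with closure
in the interior of $B$ lies in $\mathcal L(\rho,S^{d-1})$ for some $\rho$.
Corners, holes and several components are allowed. If the boundary is $C^1$,
the set lies in some $\mathcal L(\rho,\Theta)$ for every $\Theta$, because
$\Theta$ contains a direction transversal to any given hyperplane. Limited
angle scans of $C^1$ objects are therefore included.

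Throughout, $K$ and $c$ denote positive constants which may change from line to
line. They depend only on $d$, $\rho$ and $\Theta$ and, in statements about the
iteration, on the number $\varepsilon$ in \eqref{relax}. Our main result, proved
in Section~\ref{sec:ridge}, is the following.

\begin{theorem}\label{thm:main}
Let $E\in\mathcal L(\rho,\Theta)$, and let $\theta_1,\dots,\theta_p$ be
independent and uniformly distributed in $\Theta$. With probability at least
$1-Ke^{-cp}$,
\begin{equation}\label{stab}
\|x-\one_E\|_{L^1}\le K\res(x-\one_E)^{1/2}+Ke^{-cp}
\qquad\text{for all }x\in C .
\end{equation}
\end{theorem}

The event may depend on $E$. In Section~\ref{sec:views} we show for $d=2$ and
$\Theta=S^1$ that the exponent $1/2$ cannot be improved even with complete
data, and that the floor and the failure probability cannot both decay faster
than exponentially. For equispaced views the floor is at least of order $1/p$.

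\subsection{Block-iterative algorithm}

We use P-BIM \cite{MCE} with one view in each block and with cyclic control
$[k]=k\ (\mathrm{mod}\ p)+1$. Let $A_1,\dots,A_p$ be the blocks,
$b^1,\dots,b^p$ the data, and $P_C$ the metric projection onto $C$.

\begin{algorithm}[P-BIM]\label{alg}
Choose $x^0\in C$. For $k\ge0$ put
\[
x^{k+1}=P_C\Big(x^k+\frac{\lambda_k}{\|A_{[k]}\|^2}
A_{[k]}^*\big(b^{[k]}-A_{[k]}x^k\big)\Big).
\]
\end{algorithm}

We assume that there are $\varepsilon\in(0,1)$ and numbers $\mu_l\in(0,1]$ with
\begin{equation}\label{relax}
\varepsilon\mu_l\le\lambda_k\le(2-\varepsilon)\mu_l
\quad\text{for } lp\le k<(l+1)p,
\end{equation}
and we put $\Lambda_l=\mu_0+\dots+\mu_{l-1}$. The usual condition
$\lambda_k\in[\varepsilon,2-\varepsilon]$ is the case $\mu_l=1$, $\Lambda_l=l$.
Diminishing parameters are also allowed.

\subsection{Noise error}

Let $x^*\in C$ be the true image, and write
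\[
b^t=A_tx^*+\delta b^t,\qquad
\delta^2=\frac1p\sum_{t=1}^p\frac{\|\delta b^t\|^2}{\|A_t\|^2}.
\]
Let $\bar x^k$ be the iterates for exact data, with the same $x^0$ and
$\lambda_k$. The difference $x^k-\bar x^k$ is the \emph{noise error}. Its growth
causes semi-convergence: the total error first falls and then rises. For a
slightly regularized P-BIM, the noise error is bounded in \cite{MCE} by a
multiple of $\sqrt k/\underline\sigma$, where $\underline\sigma$ is the smallest
nonzero singular value of the blocks. The authors point out that the factor
$1/\underline\sigma$ makes the bound far too large. For the projected Landweber
method, the survey \cite{CKR} records a bound of order $k\delta$. In
Section~\ref{sec:pbim} we prove bounds which contain no singular value and do
not grow with $k$.

\begin{theorem}\label{thm:pbim}
Let $x^*=\one_E$ and $A_t=R_{\theta_t}$, and assume that \eqref{stab} and
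\eqref{relax} hold. Then, for any noise and all $l\ge1$,
\begin{align}
\|x^{lp}-x^*\|_{L^2}^2&\le
K\Big((p/\Lambda_l)^{1/3}+\sqrt{p\delta}+e^{-cp}\Big),\label{total}\\
\|x^{lp}-\bar x^{lp}\|_{L^2}^2&\le K\big(\sqrt{p\delta}+e^{-cp}\big).
\label{noise}
\end{align}
\end{theorem}

The error need not be monotone. However, if $\Lambda_l\to\infty$ and $p$ is a
suitable multiple of $\log(1/\delta)$, the squared error reaches the level
$K\sqrt{\delta\log(1/\delta)}$ and stays below it without any stopping rule.

For pixel images the floor disappears. We use the pixel-center model of the
original ART paper \cite{GBH}. Let $0<h\le1/2$, let
$\mathcal G=h\mathbb Z^d\cap B$ have $n$ points, and let $x^*\in\{0,1\}^n$ be
the restriction of $\one_E$ to $\mathcal G$. Partition each detector
$B_{\theta_t}$ into bins. Let $W_t$ be the $0$--$1$ matrix which adds, for each
bin, the values at the points of $\mathcal G$ that project into it. Zero rows
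are removed. Let $M_t$ be the diagonal matrix of reciprocal row sums of $W_t$.

\begin{theorem}\label{thm:pixel}
Let $E$ and the directions be as in Theorem~\ref{thm:main}. There are
$\kappa,K_0>0$, depending only on $d,\rho,\Theta$, with the following property.
If the bins have diameter at most $\kappa h$ and $p\ge K_0\log(1/h)$, then with
probability at least $1-Ke^{-cp}$,
\begin{equation}\label{hoffman}
\|x-x^*\|_1\le\frac Kh\cdot\frac1p\sum_{t=1}^p\|W_t(x-x^*)\|_1
\qquad\text{for all }x\in[0,1]^n .
\end{equation}
In particular, $x^*$ is the only solution in $[0,1]^n$. On this event,
Algorithm~\ref{alg} with $C=[0,1]^n$, $A_t=M_t^{1/2}W_t$ and \eqref{relax}
satisfies
\begin{equation}\label{linear}
\|x^{lp}-x^*\|_2^2\le\exp\Big(-\frac{ch^2\Lambda_l}{pn}\Big)\|x^0-x^*\|_2^2
+\frac{Kp^2n}{h^2}\,\delta^2 .
\end{equation}
\end{theorem}

Thus $O(N\log N)$ equations determine the $N\times N$ digitization of a planar
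Lipschitz object. The linear convergence proved in \cite{MCE} for polyhedral
sets is then convergence to the true image, and for exact data and $\mu_l=1$
the error halves in a number of cycles that is polynomial in $N$.

\subsection{Organization}

In Section~\ref{sec:ridge} we construct a backprojection from $p$ random views
which has the sign pattern of the object outside an exponentially thin layer,
and we prove Theorem~\ref{thm:main}. Theorems~\ref{thm:pbim} and
\ref{thm:pixel} follow in Section~\ref{sec:pbim}. Lower bounds for other choices
of views are given in Section~\ref{sec:views}.

\section{Ridge function analysis}\label{sec:ridge}

A \emph{ridge function} with direction $\theta$ is a function that is constant
on lines parallel to $\theta$. Backprojections are sums of ridge functions. We
first find a mean over all directions in $\Theta$ which is positive in $E$ and
negative outside. Replacing the mean by $p$ samples, as in Maurey's method
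\cite{Bar}, leaves an error of order $p^{-1/2}$, which is far too large.

This error has to be removed only on $\partial E$, and $\partial E$ has the
dimension of a single detector. We show that a bounded number of further views
reduces it there by a fixed factor. Correcting an error repeatedly with fresh
samples is the golfing scheme of Gross \cite{Gro}; see also \cite{CP}. The main
difficulty is to keep the gradients of the corrections small on a rough
boundary without losing a logarithm.

\subsection{Notation and local coordinates}

Fix $E\in\mathcal L(\rho,\Theta)$ and put
\[
\Gamma=\partial E,\qquad \Delta(z)=\dist(z,\Gamma),\qquad \sg=2\cdot\one_E-1 .
\]
The symbol $\Ex$ denotes expectation over directions uniformly distributed in
$\Theta$, and $\sigma$ is the surface measure of $\Gamma$ normalized to mass
one.

For a Lipschitz function $u$ on $B$ or on $\Gamma$ let
\[
Du(z)=|u(z)|+\limsup_{z'\to z}\frac{|u(z')-u(z)|}{|z'-z|},
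\]
where $z'$ ranges over the same set. By Rademacher's theorem
$Du=|u|+|\nabla u|$ almost everywhere, the gradient being tangential in the
case of $\Gamma$. We write $\|u\|_{B,s}$ and $\|u\|_{\Gamma,s}$ for the $L^s$
norms of $Du$ with respect to normalized volume and to $\sigma$. We also put
$\|u\|_{\Lip}=\sup_B|u|+\Lip(u|_B)$. Functions on $B$ are restricted to $\Gamma$
without further mention.

We use Morrey's inequality in the following form. For $m\ge2d$ and $z,z'\in B$,
\begin{equation}\label{morrey}
|u(z)|\le K\|u\|_{B,m},\qquad
|u(z)-u(z')|\le K\|u\|_{B,m}\big(|z-z'|+e^{-m}\big),
\end{equation}
with $K$ independent of $m$. Indeed, \cite[Lemma 7.16]{GT} and H\"older's
inequality give these bounds with the factor $|z-z'|^{1-d/m}$ and a constant
uniform in $m\ge2d$, and $t^{1-d/m}\le e^d\max(t,e^{-m})$ for $t\ge0$.

Let $a_1,\dots,a_J$ be a maximal $\rho/8$-separated subset of $\Gamma$, so that
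$J\le K$. Let $v_j,g_j$ belong to $a_j$ as in Definition~\ref{def:class}, and
put
\[
F_j(z)=z\cdot v_j-g_j(\pi_{v_j}z),\qquad G_j=\{F_j=0\},\qquad
\Gamma_j=\Gamma\cap B(a_j,\rho/4).
\]
The graph $G_j$ coincides with $\Gamma$ in $B(a_j,\rho)$. Since $\Gamma$ is
covered by these graphs, its area is at most $K$, and
\begin{equation}\label{tube}
|\{z\in B:\ \Delta(z)<t\}|\le Kt\qquad(t>0).
\end{equation}

Let $\Theta_j=\{\theta\in S^{d-1}:|\theta-v_j|\le\rho/4\}\subset\Theta$. We have
$\Lip(F_j)\le2/\rho$ and $F_j(z+tv_j)=F_j(z)+t$. Hence
\begin{equation}\label{cone}
F_j(z+t\theta+y)\ge F_j(z)+\frac t2-\frac{2|y|}\rho
\qquad(\theta\in\Theta_j,\ t\ge0,\ y\in\R^d).
\end{equation}
So for $\theta\in\Theta_j$ the line $z+\R\theta$ meets $G_j$ in exactly one
point $X_{j,\theta}(z)$, and $\Lip(X_{j,\theta})\le1+4/\rho$.

Finally we choose smooth nonnegative functions, bounded by $K$ together with
their derivatives up to order two, as follows:
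\begin{itemize}
\item $\zeta_j$ is supported in $B(a_j,\rho/4)$, and $\sum_j\zeta_j=1$ on
$\Gamma$;
\item $\chi_j$ is supported in $B(a_j,3\rho/4)$ and equals $1$ on
$B(a_j,\rho/2)$;
\item $w_j$ is a function on the sphere, supported in $\Theta_j$, with
$\Ex w_j=1$.
\end{itemize}
An expression containing the factor $w_j(\theta)$ is zero for
$\theta\notin\Theta_j$.

\begin{lemma}\label{lem:far}
Let $|z-a_j|\ge\rho/2$, and let $f$ be a bounded Borel function on $G_j$ which
vanishes outside $\Gamma_j$. Then
\[
\Ex\big[w_j(\theta)f(X_{j,\theta}(z))\big]
=\int_{\Gamma_j}k_j(z,y)f(y)\,d\sigma(y),
\]
where $k_j$ and its $z$-derivatives up to order two are bounded by $K$.
\end{lemma}

\begin{proof}
For $y\in\Gamma_j$ we have $|y-z|\ge\rho/4$. The map
$y\mapsto\omega=(y-z)/|y-z|$ is Lipschitz on $\Gamma_j$. Its Jacobian is
$|\omega\cdot\nu(y)|\,|y-z|^{1-d}$, where $\nu$ is the unit normal pointing into
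$E$. For $\theta\in\Theta_j$ we have $X_{j,\theta}(z)=y$ if and only if
$\theta=\pm\omega$, and $\theta\cdot\nu\ge0$ by \eqref{cone}. The area formula
\cite[Section 3.2]{Fed} gives the claim with
\[
k_j(z,y)=\frac{\operatorname{area}(\Gamma)}{\operatorname{area}(\Theta)}\,
\big(w_j(\omega)-w_j(-\omega)\big)\frac{\omega\cdot\nu(y)}{|y-z|^{d-1}} .
\qedhere
\]
\end{proof}

\subsection{Extension from the boundary}

Our first aim is to write any Lipschitz function on $\Gamma$ as a mean of
Lipschitz ridge functions. We begin with polynomials.

\begin{lemma}\label{lem:poly}
Let $\mathcal P$ be the space of polynomials of degree at most $N$. There are
linear maps $Q\mapsto Q_\theta$ on $\mathcal P$, bounded uniformly in $\theta$,
such that $Q_\theta$ is a ridge function with direction $\theta$ and
$\Ex Q_\theta=Q$.
\end{lemma}

\begin{proof}
Fix an inner product on $\mathcal P$. Let $O_\theta$ be the orthogonal
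projection onto the ridge polynomials with direction $\theta$. It depends
continuously on $\theta$. Suppose that $\langle(\Ex O_\theta)Q,Q\rangle=0$. Then
$O_\theta Q=0$ for all $\theta\in\Theta$. Hence $Q$ is orthogonal to
$(1+\xi\cdot z)^N$ whenever $\xi$ is orthogonal to some $\theta\in\Theta$. These
$\xi$ fill a set with nonempty interior. Comparing coefficients in $\xi$ shows
that $Q$ is orthogonal to all monomials, so $Q=0$. Thus $\Ex O_\theta$ is
invertible, and we take $Q_\theta=O_\theta(\Ex O_\theta)^{-1}Q$.
\end{proof}

We also use a standard fact, for which Bernstein polynomials suffice. For every
$\gamma>0$ there is a linear map $\Pi$ into the polynomials of some degree
$N(\gamma,d)$ such that
\begin{equation}\label{bernstein}
\|u-\Pi u\|_{\Lip}\le\gamma\|u\|_{C^2([-1,1]^d)} .
\end{equation}

Let $r$ be a Lipschitz function on $\Gamma$. Extend $\zeta_jr$ by zero from
$\Gamma_j$ to $G_j$, and put
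\[
V_{j,\theta}r=w_j(\theta)\,(\zeta_jr)\circ X_{j,\theta},\qquad
Hr=\sum_j\chi_j\,\Ex V_{j,\theta}r .
\]
Each $V_{j,\theta}r$ is a Lipschitz ridge function with direction $\theta$.
Since $X_{j,\theta}$ is the identity on $\Gamma\cap B(a_j,\rho)$,
\begin{equation}\label{near}
\chi_jV_{j,\theta}r=w_j(\theta)\zeta_jr\quad\text{and}\quad Hr=r
\qquad\text{on }\Gamma .
\end{equation}
At every point $z$ we have
\begin{equation}\label{chain}
D(V_{j,\theta}r)(z)\le Kw_j(\theta)\,(\one_{\Gamma_j}Dr)(X_{j,\theta}(z)).
\end{equation}
For a Borel set $\Gamma'\subset\Gamma_j$, the set
$B\cap X_{j,\theta}^{-1}(\Gamma')$ lies in a cylinder of height $2$ over
$\pi_\theta\Gamma'$, so its volume is at most $K\sigma(\Gamma')$. Therefore
\begin{equation}\label{Vbound}
\|V_{j,\theta}r\|_{B,s}\le K\|r\|_{\Gamma,s}\qquad(1\le s\le\infty).
\end{equation}
Here and below, $K$ does not depend on $s$.

\begin{lemma}\label{lem:ext}
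There are linear operators $T_\theta$, taking Lipschitz functions on $\Gamma$ to
ridge functions with direction $\theta$ that are Lipschitz on $B$, such that:
\begin{enumerate}
\item[(i)] $\|T_\theta r\|_{B,s}\le K\|r\|_{\Gamma,s}$ for all $\theta$ and
$1\le s\le\infty$.
\item[(ii)] $|\Ex T_\theta r-Hr|\le K\|r\|_{L^1(\sigma)}\,\Delta$ on $B$. In
particular, $\Ex T_\theta r=r$ on $\Gamma$.
\item[(iii)] On $\Gamma$ we have
$T_\theta r=\sum_jw_j(\theta)\zeta_jr+Z_\theta r$, where
\[
\big(\Ex\,[D(Z_\theta r)(z)]^s\big)^{1/s}\le K\|r\|_{\Gamma,s}
\qquad(z\in\Gamma,\ 1\le s<\infty).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Sr=\sum_j(1-\chi_j)\Ex V_{j,\theta}r$. By Lemma~\ref{lem:far},
$\|Sr\|_{C^2([-1,1]^d)}\le K\|r\|_{L^1(\sigma)}$. By \eqref{bernstein} we can
fix $\Pi$ so that $L=S-\Pi S$ satisfies
\[
\|Lr\|_{\Lip}\le\tfrac12\|r\|_{L^1(\sigma)} .
\]
The series $\tilde r=\sum_{i\ge1}(-L)^ir$ then converges, and
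\[
\|\tilde r\|_{\Lip}\le\|r\|_{L^1(\sigma)},\qquad L(r+\tilde r)=-\tilde r .
\]
With the notation of Lemma~\ref{lem:poly}, define
\[
T_\theta r=\sum_jV_{j,\theta}r+Y_\theta r,\qquad
Y_\theta r=\sum_jV_{j,\theta}\tilde r-\big(\Pi S(r+\tilde r)\big)_\theta .
\]
By \eqref{Vbound} and Lemma~\ref{lem:poly},
$\|Y_\theta r\|_{\Lip}\le K\|r\|_{L^1(\sigma)}$. Together with \eqref{Vbound}
this gives (i).

Since $\sum_j\Ex V_{j,\theta}=H+S$, we have
\[
\Ex T_\theta r=(H+L)(r+\tilde r)=Hr+(H\tilde r-\tilde r).
\]
The last term vanishes on $\Gamma$ by \eqref{near}, and its Lipschitz constant
is at most $K\|r\|_{L^1(\sigma)}$. This is (ii).

By \eqref{near}, the decomposition in (iii) holds with
$Z_\theta r=\sum_j(1-\chi_j)V_{j,\theta}r+Y_\theta r$. If $|z-a_j|<\rho/2$, the
$j$th term vanishes near $z$. Otherwise \eqref{chain}, the bound
$w_j^s\le K^{s-1}w_j$, and Lemma~\ref{lem:far} with
$f=\one_{\Gamma_j}(Dr)^s$ give
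\[
\Ex\,[D(V_{j,\theta}r)(z)]^s\le K^s\|r\|_{\Gamma,s}^s .
\]
Summing over $j$ proves (iii).
\end{proof}

\subsection{A separating function for complete data}

\begin{lemma}\label{lem:cert}
There are ridge functions $\Phi_\theta$ with direction $\theta$ and
$\|\Phi_\theta\|_{\Lip}\le K$ whose mean $\Phi=\Ex\Phi_\theta$ satisfies
$\sg\cdot\Phi\ge\Delta$ on $B$.
\end{lemma}

\begin{proof}
\emph{Step 1: the signed distance.} Let $u=\sg\cdot\Delta$. In $B(a_j,\rho/2)$
it equals the signed distance $u_j$ to $G_j$, taken positive where $F_j>0$. We
claim that
\begin{equation}\label{mono}
u_j(z+t\theta)\ge u_j(z)+\rho t/4\qquad(\theta\in\Theta_j,\ t\ge0).
\end{equation}
If $u_j(z)\ge0$, then $F_j\ge0$ on the closed ball of radius $u_j(z)$ about $z$.
By \eqref{cone}, $F_j\ge0$ on the closed ball of radius $u_j(z)+\rho t/4$ about
$z+t\theta$, and \eqref{mono} follows. The case $u_j(z+t\theta)\le0$ is
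symmetric. In the remaining case we split the segment where it crosses $G_j$.

Let $0<\alpha\le\rho/8$. Mollify $u$ at radius $\alpha$, and approximate the
result within $\alpha$ in $\|\cdot\|_{\Lip}$ by \eqref{bernstein}. This gives a
polynomial $P$, with degree and coefficients bounded in terms of $\alpha$ and
$d$, such that
\begin{equation}\label{P}
|P-u|\le2\alpha\ \text{ on }B,\qquad
\theta\cdot\nabla P\ge\rho/8\ \text{ on }B(a_j,\rho/3)
\text{ for }\theta\in\Theta_j .
\end{equation}
In Step 2 the constants $K$ do not depend on $\alpha$.

\emph{Step 2: removing the boundary values.} Put $\Psi=P-\Ex T_\theta P$. Since
$|P|\le2\alpha$ on $\Gamma$, we have $|HP|\le K\alpha$, and
Lemma~\ref{lem:ext}(ii) gives
\begin{equation}\label{Psi}
|\Psi-(P-HP)|\le K\alpha\Delta .
\end{equation}
Fix $z\in B$ and put $t=\Delta(z)$. Write $X_j=X_{j,\theta}(z)$ and
$\omega_j=w_j(\theta)\chi_j(z)\zeta_j(X_j)\ge0$. Then
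$\sum_j\Ex\omega_j=H1(z)$, and
\begin{equation}\label{split}
P(z)-HP(z)=\sum_j\Ex\big[\omega_j\,(P(z)-P(X_j))\big]+P(z)\big(1-H1(z)\big).
\end{equation}
The function $H1$ has Lipschitz constant at most $K$ and equals $1$ on $\Gamma$.
Hence $|1-H1(z)|\le Kt$.

Suppose that $t\le t_0$, where $t_0<\rho/4$ is a small constant. If
$\omega_j\ne0$, then $X_j\in\Gamma_j$, and a point of $\Gamma$ nearest to $z$
lies in $B(a_j,\rho)$ and so is fixed by $X_{j,\theta}$. It follows that
$t\le|z-X_j|\le Kt$. For small $t_0$ the segment from $X_j$ to $z$ therefore
lies in $B(a_j,\rho/3)$. Moreover $z=X_j+\sg(z)|z-X_j|\theta$ by \eqref{cone}.
So \eqref{P} gives $\sg(z)(P(z)-P(X_j))\ge\rho t/8$. By \eqref{Psi} and
\eqref{split},
\[
\sg(z)\Psi(z)\ge(1-Kt)\frac{\rho t}8-K(t+2\alpha)t-K\alpha t .
\]
We fix $t_0$ so small that the right-hand side is at least $\rho t/16$ whenever
$t,\alpha\le t_0$.

If $t\ge t_0$, then \eqref{P} and \eqref{Psi} give
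$\sg(z)\Psi(z)\ge t-K\alpha$. We now fix $\alpha$ so small that this is at least
$t/2$. The functions $\Phi_\theta=(16/\rho)(P_\theta-T_\theta P)$ have the
required properties.
\end{proof}

\subsection{Sampling the views}

We use the following properties of sub-Gaussian variables
\cite[Propositions 2.5.2 and 2.6.1]{Ver}. If $\xi_1,\dots,\xi_q$ are
independent and centered, with $L^s$ norms at most $\sqrt s$ for all $s\ge1$,
then their average $\bar\xi$ satisfies $\Ex\exp(cq|\bar\xi|^2)\le2$. The same
holds for vectors, with $c$ depending on their dimension.

\begin{lemma}\label{lem:conc}
Let $\xi_\theta(y)$ be a jointly measurable function of $\theta$ and of a point
$y$ in a probability space $\mathcal Y$, with values in a Euclidean space of
dimension at most $K$. Assume that
$(\Ex|\xi_\theta(y)|^s)^{1/s}\le M\sqrt s$ for almost every $y$ and all
$s\ge1$. For independent uniform directions put
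$\bar\xi=q^{-1}\sum_{i=1}^q\xi_{\theta_i}-\Ex\xi_\theta$. For each $\tau\ge1$,
with probability at least $1-e^{-3\tau}$,
\[
\|\bar\xi\|_{L^s(\mathcal Y)}\le KM\sqrt{(s+\tau)/q}\qquad\text{for all }s\ge1 .
\]
\end{lemma}

\begin{proof}
For a suitable $c$, the function $\Xi=cq|\bar\xi|^2/M^2$ satisfies
$\Ex e^{\Xi(y)}\le2$ for almost every $y$. By Fubini's theorem and Markov's
inequality, with probability at least $1-e^{-3\tau}$,
\[
\int_{\mathcal Y}e^{\Xi}\le2e^{3\tau}\le e^{4\tau}.
\]
Since $(t_+)^s\le s^se^t$ for all real $t$, this implies
$\|(\Xi-4\tau)_+\|_{L^s}\le s$. Hence $\|\Xi\|_{L^s}\le s+4\tau$ for all
$s\ge1$. This bounds $\|\bar\xi\|_{L^{2s}}$, and so also $\|\bar\xi\|_{L^s}$.
\end{proof}

For $\tau\ge1$ define
\[
[r]_\tau=\sup_{s\ge1}\frac{\|r\|_{\Gamma,s}}{\sqrt{1+s/\tau}} .
\]
These norms increase with $\tau$. For $\tau=1$ we get a sub-Gaussian norm of
$Dr$, and as $\tau\to\infty$ we approach its essential supremum. The next lemma
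says that a reduction of $[r]_\tau$ by a fixed factor costs $O(\tau)$ views.

\begin{lemma}\label{lem:round}
There is an integer $K_1$ with the following property. Let $r$ be Lipschitz on
$\Gamma$, let $\tau\ge1$ be an integer, and let $q=K_1\tau$. For independent
uniform directions, with probability at least $1-e^{-2\tau}$,
\[
\Big[r-\frac1q\sum_{i=1}^qT_{\theta_i}r\Big]_\tau\le\frac14\,[r]_\tau .
\]
\end{lemma}

\begin{proof}
Put $\bar w_j=q^{-1}\sum_iw_j(\theta_i)$. By Lemma~\ref{lem:ext}(ii) and (iii),
on $\Gamma$,
\begin{equation}\label{twoterms}
\frac1q\sum_iT_{\theta_i}r-r=\sum_j(\bar w_j-1)\zeta_jr
+\Big(\frac1q\sum_iZ_{\theta_i}r-\Ex Z_\theta r\Big).
\end{equation}
Apply Lemma~\ref{lem:conc} to the bounded vector $(w_j(\theta))_j$, with
$\mathcal Y$ a single point. It gives $|\bar w_j-1|\le K\sqrt{\tau/q}$ for all
$j$. So the first term in \eqref{twoterms} has norm $[\,\cdot\,]_\tau$ at most
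$K\sqrt{\tau/q}\,[r]_\tau$.

Next apply Lemma~\ref{lem:conc} on $(\Gamma,\sigma)$ to
$\xi_\theta=(Z_\theta r,\nabla Z_\theta r)$. The functions $Z_\theta r$ are
Lipschitz uniformly in $\theta$. By Rademacher's theorem, Fubini's theorem and
dominated convergence, the tangential gradient therefore commutes with $\Ex$
almost everywhere. By Lemma~\ref{lem:ext}(iii),
\[
(\Ex|\xi_\theta(z)|^s)^{1/s}\le K\|r\|_{\Gamma,s}\le K\sqrt{2s}\,[r]_\tau .
\]
So the second term also has norm at most $K\sqrt{\tau/q}\,[r]_\tau$. Both
estimates hold with probability at least $1-2e^{-3\tau}\ge1-e^{-2\tau}$. It
remains to choose $K_1$ large.
\end{proof}

We can now construct the backprojection. The function $f$ below is needed only
for pixel images.

\begin{proposition}\label{prop:cert}
There is $\eta>0$, depending only on $d,\rho,\Theta$, with the following
property. Let $f$ be a fixed function with $\|f\|_{\Lip}\le\eta$, and let
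$\theta_1,\dots,\theta_p$ be independent and uniform in $\Theta$. With
probability at least $1-Ke^{-cp}$ there are functions $\psi_t$ on
$B_{\theta_t}$, with $|\psi_t|\le K$ and $\Lip(\psi_t)\le K$, such that
$\phi=\frac1p\sum_t\psi_t\circ\pi_{\theta_t}$ satisfies
\begin{equation}\label{cert}
\sg\cdot(\phi-f)\ge\tfrac12\Delta-Ke^{-cp}\qquad\text{on }B .
\end{equation}
\end{proposition}

\begin{proof}
Extend the directions to an infinite independent sequence, which we use in
order. Let $m\ge2d$ be an integer, to be chosen in Step 4. The number
$\eta\le1$ will be chosen in Step 3, and until then $K$ does not depend on it.

\emph{Step 1: the first batch.} Let $\hat\Phi$ be the average of $\Phi_\theta$
over the first $K_2m$ directions. Apply Lemma~\ref{lem:conc} with $\tau=m$ to
the bounded functions $(\Phi_\theta,\nabla\Phi_\theta)$, once on $B$ and once on
$\Gamma$. If the integer $K_2=K_2(\eta)$ is large enough, then with probability
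at least $1-2e^{-3m}$ the function $r_0=\hat\Phi-\Phi-f$ satisfies
\begin{equation}\label{r0}
\|r_0\|_{B,m}\le2\eta,\qquad [r_0]_m\le2\eta .
\end{equation}

\emph{Step 2: corrections with shrinking batches.} Let
$\tau_k=\lceil m2^{-k}\rceil$. For $k=0,\dots,m-1$ proceed as follows. Take a
batch of $K_1\tau_k$ unused directions, and let $U_k$ be the average of
$T_\theta r_k$ over the batch. Accept the batch if
\[
[r_k-U_k]_{\tau_k}\le\tfrac14[r_k]_{\tau_k}.
\]
Otherwise discard it and take a new one. When a batch is accepted, put
$r_{k+1}=r_k-U_k$ on $B$.

Since $\tau_{k+1}\le\tau_k$, it follows from \eqref{r0} that
$[r_k]_{\tau_k}\le2\eta4^{-k}$ for $0\le k\le m$. As $m/\tau_k\le2^k$, we get
\begin{equation}\label{rk}
\|r_k\|_{\Gamma,m}\le\sqrt{1+2^k}\cdot2\eta4^{-k}\le3\eta\,2^{-3k/2}.
\end{equation}

\emph{Step 3: the sign.} The function
\[
\phi^0=\hat\Phi-\sum_{k<m}U_k=\Phi+f+r_m
\]
is a sum of ridge functions. By \eqref{r0}, \eqref{rk} and
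Lemma~\ref{lem:ext}(i), we have $\|r_m\|_{B,m}\le K\eta$. On $\Gamma$ the
function $r_m$ equals $\Ex T_\theta r_m$. So \eqref{morrey} with exponent $2d$,
Lemma~\ref{lem:ext}(i) and $\tau_m=1$ give
\[
\sup_\Gamma|r_m|\le K\|r_m\|_{\Gamma,2d}\le K[r_m]_1\le K4^{-m}.
\]
Now apply \eqref{morrey} to a point $z\in B$ and a nearest point of $\Gamma$.
This gives $|r_m(z)|\le K\eta\Delta(z)+Ke^{-m}$. We fix $\eta$ so that
$K\eta\le1/2$ here. By Lemma~\ref{lem:cert},
\begin{equation}\label{phi0}
\sg\cdot(\phi^0-f)\ge\tfrac12\Delta-Ke^{-m}.
\end{equation}

\emph{Step 4: the number of views.} Let $n_k$ be the number of batches discarded
at stage $k$. Conditionally on the past, each batch is discarded with
probability at most $e^{-2\tau_k}$, by Lemma~\ref{lem:round}. Conditionally on
the earlier stages, the expectation of $e^{\tau_kn_k}$ is therefore at most
$\sum_{i\ge0}e^{-i\tau_k}\le2$. By Markov's inequality,
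\[
\mathbb P\Big(\sum_{k<m}\tau_kn_k>2m\Big)\le2^me^{-2m}\le e^{-m}.
\]
Also $\sum_{k<m}\tau_k\le3m$. Hence, with probability at least $1-3e^{-m}$,
\eqref{r0} holds and at most $(K_2+5K_1)m$ directions are used. We take
$m=\lfloor p/(K_2+5K_1)\rfloor$. If this is less than $2d$, the proposition is
vacuous for large $K$.

\emph{Step 5: the individual ridge functions.} Write
$\phi^0=\sum_{t\le p}\phi_t$, where $\phi_t$ has direction $\theta_t$ and is
zero if $\theta_t$ was unused or discarded. In the first batch,
$\|\phi_t\|_{B,m}\le K/m$. In the batch accepted at stage $k$, \eqref{rk} gives
\[
\|\phi_t\|_{B,m}\le K2^{-3k/2}/\tau_k\le K/m .
\]
By \eqref{morrey} there is $\ell\le K/p$ such that $|\phi_t|\le\ell$ and
$|\phi_t(z)-\phi_t(z')|\le\ell(|z-z'|+e^{-m})$ on $B$. Put
\[
\psi_t(y)=p\min_{y'\in B_{\theta_t}}\big(\phi_t(y')+\ell|y-y'|\big),
\qquad y\in B_{\theta_t}.
\]
Then $\Lip(\psi_t)\le p\ell\le K$, and
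$\phi_t-\ell e^{-m}\le\psi_t/p\le\phi_t$ on $B_{\theta_t}$. It follows that
$|\psi_t|\le K$ and $|\phi-\phi^0|\le Ke^{-m}$ on $B$. Now \eqref{cert} follows
from \eqref{phi0}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\phi$ from Proposition~\ref{prop:cert} with $f=0$. Let $x\in C$ and
$u=\one_E-x$. The box constraint means that $u=\sg\cdot|u|$ and $|u|\le1$.
Therefore
\[
\frac12\int_B\Delta|u|-Ke^{-cp}\|u\|_{L^1}\le\int_B\phi u
=\frac1p\sum_t\int\psi_t\,R_{\theta_t}u\le K\res(u).
\]
By \eqref{tube}, for small $c'>0$ at least half of the mass of $|u|$ lies where
$\Delta\ge c'\|u\|_{L^1}$. Hence $\int\Delta|u|\ge\frac{c'}2\|u\|_{L^1}^2$, and
\[
\|u\|_{L^1}^2\le K\res(u)+Ke^{-cp}\|u\|_{L^1}.
\]
This quadratic inequality implies \eqref{stab}.
\end{proof}

\begin{remark}
If a detector is divided into bins $I$ of diameter at most $h$, then
$\|g\|_*\le\sum_I|\int_Ig|+h\|g\|_{L^1}$. By \eqref{stab}, every $x\in C$ with
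the same binned views as $\one_E$ satisfies
$\|x-\one_E\|_{L^1}\le K(h+e^{-cp})$. Thus $O(\log(1/h))$ random views already
reach the resolution of the detector.
\end{remark}

\section{Error bounds for P-BIM}\label{sec:pbim}

We first record an energy estimate of standard Fej\'er type. It holds for any
closed convex set $C$ in a Hilbert space. Dividing each block and its data by
$\|A_t\|$, we may assume that $\|A_t\|=1$. Put
\[
u_l=\|x^{lp}-x^*\|^2,\qquad
\varrho_l=\frac1p\sum_{t=1}^p\|A_t(x^{lp}-x^*)\| .
\]

\begin{lemma}\label{lem:energy}
Under \eqref{relax},
\begin{align}
u_{l+1}&\le u_l-\frac{c\mu_l}p\varrho_l^2+K\mu_lp\delta^2,\label{energy}\\
\|x^{lp}-\bar x^{lp}\|^2&\le\frac4\varepsilon\Lambda_lp\delta^2.\label{early}
\end{align}
\end{lemma}

\begin{proof}
Let $t=[k]$, let $y$ be any vector, and put $g=A_ty-\delta b^t$. Since
$\lambda_k\le2-\varepsilon$,
\begin{align}
\|y-\lambda_kA_t^*g\|^2
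&\le\|y\|^2-\lambda_k(2-\lambda_k)\|g\|^2
-2\lambda_k\langle\delta b^t,g\rangle\notag\\
&\le\|y\|^2-\frac{\varepsilon\lambda_k}2\|g\|^2
+\frac{2\lambda_k}\varepsilon\|\delta b^t\|^2.\label{step}
\end{align}
Take $y=x^k-\bar x^k$. As $P_C$ is nonexpansive, the left-hand side is at least
$\|x^{k+1}-\bar x^{k+1}\|^2$. Summation gives \eqref{early}.

Next take $y=x^k-x^*$, so that $g$ is the block residual
$g^k=A_{[k]}x^k-b^{[k]}$. Let $G^2$ be the sum of $\|g^k\|^2$ over
$lp\le k<(l+1)p$. Summing \eqref{step} over this cycle, we get
\[
u_{l+1}\le u_l-\frac{\varepsilon^2\mu_l}2G^2
+\frac{4\mu_l}\varepsilon p\delta^2 .
\]
Since $x^k\in C$, we have $\|x^{k+1}-x^k\|\le2\|g^k\|$. Hence
$\|x^k-x^{lp}\|\le2\sqrt p\,G$ during the cycle, and
\[
\|A_{[k]}(x^{lp}-x^*)\|\le\|g^k\|+\|\delta b^{[k]}\|+2\sqrt p\,G .
\]
Averaging gives $\varrho_l\le\delta+3\sqrt p\,G$. So
$18pG^2\ge\varrho_l^2-2\delta^2$, and \eqref{energy} follows.
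\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pbim}]
Here $\|R_\theta\|=\sqrt2$, so $\res(x^{lp}-x^*)\le K\varrho_l$. Also
$u_l\le\|x^{lp}-x^*\|_{L^1}\le|B|$. By \eqref{stab},
$u_l^4\le K\varrho_l^2+Ke^{-4cp}$. Inserting this in \eqref{energy} gives
\[
u_{l+1}\le u_l-a\mu_l(u_l^4-u_*^4),\qquad
a=\frac{c'}p,\qquad u_*^4=K(p^2\delta^2+e^{-4cp}).
\]
By decreasing $c'$ and increasing $K$ accordingly, we may assume that
$4a|B|^3\le1$.

If $u_*>|B|$, then \eqref{total} is trivial. Otherwise the right-hand side above
is an increasing function of $u_l\in[0,|B|]$ with fixed point $u_*$. Therefore
$z_l=(u_l-u_*)_+$ satisfies $z_{l+1}\le z_l-a\mu_lz_l^4$. As long as
$z_{l+1}>0$, this implies $z_{l+1}^{-3}\ge z_l^{-3}+3a\mu_l$. Hence
$z_l\le(3a\Lambda_l)^{-1/3}$, which proves \eqref{total}.

Apply \eqref{total} to the noisy and to the exact iteration, and compare with
\eqref{early}. We obtain
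\[
\|x^{lp}-\bar x^{lp}\|^2\le
K\min\big\{\Lambda_lp\delta^2,\ (p/\Lambda_l)^{1/3}\big\}
+K\big(\sqrt{p\delta}+e^{-cp}\big).
\]
The minimum is at most
$(\Lambda_lp\delta^2)^{1/4}(p/\Lambda_l)^{1/4}=\sqrt{p\delta}$. This proves
\eqref{noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pixel}]
Grid points may lie on $\Gamma$ or arbitrarily close to it. To obtain a margin
at each of them, we apply Proposition~\ref{prop:cert} with
\[
f(z)=\frac\eta2\sum_{a\in\mathcal G}\sg(a)\Big(\frac h2-|z-a|\Big)_+ .
\]
The terms are nonzero on disjoint balls, so $\|f\|_{\Lip}\le\eta$. By
\eqref{cert},
\[
\sg(a)\phi(a)\ge\eta h/4-Ke^{-cp}\qquad(a\in\mathcal G).
\]
On each bin replace $\psi_t$ by its value at one point of the bin. This changes
$\phi$ by at most $K\kappa h$. On $\mathcal G$ the new function is a vector
$y=\frac1p\sum_tW_t^Ty^t$ with $\|y^t\|_\infty\le K$. If $\kappa$ is small and
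$K_0$ is large, then $\sg(a)y_a\ge\eta h/8$ for all $a\in\mathcal G$.

For $x\in[0,1]^n$ we have $x^*_a-x_a=\sg(a)|x^*_a-x_a|$. Hence
\[
\frac{\eta h}8\|x-x^*\|_1\le\langle y,x^*-x\rangle
\le\frac Kp\sum_t\|W_t(x-x^*)\|_1 ,
\]
which is \eqref{hoffman}.

The rows of $A_t=M_t^{1/2}W_t$ are orthonormal, so $\|A_t\|=1$. The row sums of
$W_t$ add up to $n$, so $\|W_tv\|_1\le\sqrt n\,\|A_tv\|_2$ for all $v$. Thus
\eqref{hoffman} gives $u_l\le Knh^{-2}\varrho_l^2$. By \eqref{energy}, with
$c\le1$,
\[
u_{l+1}\le\Big(1-\frac{ch^2\mu_l}{pn}\Big)u_l+K\mu_lp\delta^2 .
\]
The fixed point of this recursion does not depend on $l$ and is at most
$Kp^2nh^{-2}\delta^2$. Subtracting it and iterating gives \eqref{linear}.
\end{proof}

\section{Choice of views}\label{sec:views}

In this section $d=2$. By Theorem~\ref{thm:main} there is a constant $M$ such
that, for $0<\beta\le1/2$, a set of $O(\log(1/\beta))$ random views has the
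following property:
\begin{equation}\label{prop}
\begin{gathered}
\text{for each $E\in\mathcal L(1/10,S^1)$, with probability at least $1-\beta$,}\\
\|x-\one_E\|_{L^1}\le M\res(x-\one_E)^{1/2}+\beta\quad\text{for all }x\in C.
\end{gathered}
\end{equation}
We show that this number of views is of optimal order, and that the usual scans
are exponentially worse. The construction is a rounded version of the regular
polygon example in \cite{GM}. We combine it with Dirichlet's approximation
theorem, much as one shows that abelian expander graphs need logarithmically
many generators; compare \cite{AR}.

\begin{theorem}\label{thm:lower}
Let $M\ge1$ and $Q=\lceil2500M^2\rceil$.
\begin{enumerate}
\item[(i)] Let $(\theta_1,\dots,\theta_p)$ have any joint distribution which
does not depend on the object. If \eqref{prop} holds, then
$\beta\ge Q^{-p}/50$.
\item[(ii)] Let the views be fixed, with a constant angular increment, as in
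equispaced or golden angle scans. If \eqref{prop} holds, then
$\beta\ge1/(50Qp)$.
\item[(iii)] For $p$ views with increment $\pi/p$, there are two sets in
$\mathcal L(1/10,S^1)$ with identical views whose symmetric difference has area
$1/(25p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In polar coordinates $(r,\vartheta)$, and for integers $N\ge1$, let
\[
E_N^\pm=\Big\{r<\frac12\pm\frac{\sin N\vartheta}{100N}\Big\}.
\]
The radial functions take values in $[0.49,0.51]$ and have derivatives at most
$1/100$. Near a boundary point $a$, the boundary is therefore a graph with slope
at most $1$ in the direction $-a/|a|$, and $E_N^\pm\in\mathcal L(1/10,S^1)$. Put
$u_N=\one_{E_N^+}-\one_{E_N^-}$. Integration in polar coordinates gives
\begin{equation}\label{gearnorm}
\|u_N\|_{L^1}=\frac1{25N}.
\end{equation}

Let the line $\theta^\perp$ have polar angle $\alpha$, and let
$\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. We claim that
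\begin{equation}\label{gear}
\|R_\theta u_N\|_*\le N^{-2}\langle N\alpha/\pi\rangle .
\end{equation}
The reflection $\vartheta\mapsto2\alpha-\vartheta$ does not change the view in
direction $\theta$. It maps $E_N^-$ onto a rotation of $E_N^+$ by an angle
$\gamma$ with $|\gamma|=2\pi\langle N\alpha/\pi\rangle/N$. So we may replace
$u_N$ by $g(r,\vartheta)-g(r,\vartheta-\gamma)$, where $g=\one_{E_N^+}$.

This difference vanishes unless $|r-\frac12|\le1/(100N)$. It is the
$\vartheta$-derivative of the periodic function
$\int_{\vartheta-\gamma}^\vartheta g(r,t)\,dt$, which is bounded by $|\gamma|$.
If $\Lip(\psi)\le1$, then $|\partial_\vartheta(\psi\circ\pi_\theta)|\le r$.
Integration by parts in $\vartheta$ gives
\[
\Big|\int\psi\,R_\theta u_N\Big|\le\frac2{100N}\cdot2\pi(0.51)^2|\gamma|,
\]
and \eqref{gear} follows.

Let $\alpha_t$ be the polar angle of $\theta_t^\perp$. Suppose that
$\langle N\alpha_t/\pi\rangle\le1/Q$ for all $t$, and that the inequality in
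\eqref{prop} holds for $E=E_N^+$ and $x=\one_{E_N^-}$. Then \eqref{gearnorm} and
\eqref{gear} give
\begin{equation}\label{force}
\frac1{25N}\le\frac M{N\sqrt Q}+\beta,
\qquad\text{so that}\qquad\beta\ge\frac1{50N}.
\end{equation}

(i) We may assume that $\beta<Q^{-p}$. By the union bound, for some realization
of the views the inequality in \eqref{prop} holds for all the sets $E_N^+$ with
$N\le Q^p$. By Dirichlet's theorem, one such $N$ satisfies
$\langle N\alpha_t/\pi\rangle\le1/Q$ for all $t$. Now apply \eqref{force}.

(ii) We may assume that $\beta<1$, so that the inequality in \eqref{prop} holds
for every $E$. After a rotation, $\alpha_t=t\alpha$. By Dirichlet's theorem
there is $N\le Qp$ with $\langle N\alpha/\pi\rangle\le1/(Qp)$. Then
$\langle N\alpha_t/\pi\rangle\le1/Q$ for $t\le p$, and \eqref{force} applies.

(iii) After a rotation, $\alpha_t=\pi t/p$. Take $N=p$ in \eqref{gearnorm} and
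\eqref{gear}.
\end{proof}

\begin{remark}
By \eqref{gear}, $\|R_\theta u_N\|_*\le N^{-2}$ for every direction. In view of
\eqref{gearnorm}, the exponent $1/2$ in \eqref{stab} is optimal for the norm
$\|\cdot\|_*$ even with complete data. Both $E_N^+$ and $E_N^-$ belong to the
class of objects. The obstructions in this section therefore remain if the box
is replaced by the exact knowledge that the image is a two-valued Lipschitz
object.
\end{remark}

\section{Conclusion}

For each two-valued object with Lipschitz boundary, in any dimension, the box
constraint and $p$ random views leave an ambiguity that is exponentially small
in $p$, except with exponentially small probability. In the plane, the
resulting logarithmic number of views is of optimal order for the stability
property \eqref{prop}, and fixed scans with a constant increment need
exponentially more. For these objects the noise error of P-BIM has a bound that
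depends neither on the number of cycles nor on any singular value. In the
pixel-center model with fine enough bins, the iteration with exact data and
$\lambda_k\in[\varepsilon,2-\varepsilon]$ converges linearly to the true image.

The results have limits. We have not tracked the dependence of the constants on
$\rho$ and $\Theta$, and we do not claim that they are small. The good set of
views may depend on the object. Images with intermediate gray values, such as
the Shepp--Logan phantom used in \cite{MCE}, are not covered. Finally, we do not
know whether finitely many random views determine a Lipschitz object exactly in
the continuous model.

\begin{thebibliography}{99}

\bibitem{AFST} G.~S. Alberti, A.~Felisi, M.~Santacesaria, and S.~I. Trapasso,
\emph{Compressed sensing for inverse problems and the sample complexity of the
sparse Radon transform}, arXiv:2302.03577.

\bibitem{AR} N.~Alon and Y.~Roichman, \emph{Random Cayley graphs and expanders},
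Random Structures Algorithms, 5 (1994), pp.~271--284.

\bibitem{Bar} A.~R. Barron, \emph{Universal approximation bounds for
superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993),
pp.~930--945.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan, \emph{A probabilistic and RIPless
theory of compressed sensing}, IEEE Trans. Inform. Theory, 57 (2011),
pp.~7235--7254.

\bibitem{CKR} C.~Clason, B.~Kaltenbacher, and E.~Resmerita, \emph{Regularization
of ill-posed problems with non-negative solutions}, arXiv:1805.01722.

\bibitem{Fed} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{FLRS} P.~C. Fishburn, J.~C. Lagarias, J.~A. Reeds, and L.~A. Shepp,
\emph{Sets uniquely determined by projections on axes I. Continuous case}, SIAM
J. Appl. Math., 50 (1990), pp.~288--306.

\bibitem{GM} R.~J. Gardner and P.~McMullen, \emph{On Hammer's X-ray problem},
J. London Math. Soc. (2), 21 (1980), pp.~171--175.

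\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{GBH} R.~Gordon, R.~Bender, and G.~T. Herman, \emph{Algebraic
reconstruction techniques (ART) for three-dimensional electron microscopy and
X-ray photography}, J. Theoret. Biol., 29 (1970), pp.~471--481.

\bibitem{GKMZ} E.~Gouillart, F.~Krzakala, M.~M\'ezard, and L.~Zdeborov\'a,
\emph{Belief propagation reconstruction for discrete tomography},
arXiv:1211.2379.

\bibitem{Gro} D.~Gross, \emph{Recovering low-rank matrices from few coefficients
in any basis}, IEEE Trans. Inform. Theory, 57 (2011), pp.~1548--1566.

\bibitem{KvL} A.~Kadu and T.~van Leeuwen, \emph{A convex formulation for binary
tomography}, arXiv:1807.09196.

\bibitem{Kem} J.~H.~B. Kemperman, \emph{On sets that are uniquely determined by
a restricted set of integrals}, Trans. Amer. Math. Soc., 322 (1990),
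pp.~417--458.

\bibitem{LS} B.~F. Logan and L.~A. Shepp, \emph{Optimal reconstruction of a
function from its projections}, Duke Math. J., 42 (1975), pp.~645--659.

\bibitem{MCE} M.~Mirzapour, A.~Cegielski, and T.~Elfving, \emph{Convergence and
semi-convergence of a class of constrained block iterative methods},
arXiv:2111.00344.

\bibitem{Nat} F.~Natterer, \emph{The Mathematics of Computerized Tomography},
SIAM, 2001.

\bibitem{PS} S.~Petra and C.~Schn\"orr, \emph{Average case recovery analysis of
tomographic compressive sensing}, arXiv:1208.5894.

\bibitem{SSW} K.~T. Smith, D.~C. Solmon, and S.~L. Wagner, \emph{Practical and
mathematical aspects of the problem of reconstructing objects from radiographs},
Bull. Amer. Math. Soc., 83 (1977), pp.~1227--1270.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge
University Press, 2018.

\end{thebibliography}
\end{document}
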